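# Principal Fund Rule: The Exact Number of Funds for Minimax and Bayes Optimal Portfolio Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how many funds an adviser must build from $n$ observed returns so that investors with different utilities lose nothing, to leading order in expected utility regret, by holding only these funds and cash. Kato (2026) shows that one fund is enough when expected excess returns are $o(n^{-1/4})$. We determine the number at every rate $n^{-\alpha}$ with $0<\alpha<1/2$. In a generic market with $K$ assets, it equals $\min\{K,N(\lfloor 1/(2\alpha)\rfloor)\}$, where $N$ is a Hilbert function of the investors' higher-order risk attitudes. Power utilities give $1,2,3,4,\ldots$. General smooth utilities give $1,2,4,7,12,19,\ldots$, the partial sums of the partition numbers, even when asset returns are independent. For every number of funds, a principal component rule attains the minimax and Bayes lower bounds with their constants. We also extend the Cass–Stiglitz theorem: a smooth utility has separation into some fixed finite number of funds in all markets only if its risk tolerance is affine.

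## 1 Introduction

An adviser usually offers a few funds, which each client combines with cash. Under what conditions is this as good as a separate portfolio for every client? Classical separation theorems require exact optimality, which holds only for special preferences or special returns. When the return distribution is estimated, exact optimality is unavailable in any case. It is enough that the loss from the short list of funds be negligible beside the loss from estimation.

Kato (2026) establishes the first case of such a result. When expected excess returns shrink faster than $n^{-1/4}$, the sample mean–variance portfolio attains the optimal regret constant, and its composition is the same for all utilities. At the rate $n^{-1/4}$, third moments add a regret term. The Expected Utility Regret (EUR) rule of that study avoids this term, but it fits a different composition for each investor. We ask how many common compositions are needed from this rate onward.

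### 1.1 Contributions

Our main result, Theorem 5.4, gives the exact number. One might expect one more fund for each additional moment that matters. This is correct for power utilities, but it is too small in general.

| Exponent $\alpha$ | $(\frac14,\frac12)$ | $(\frac16,\frac14]$ | $(\frac18,\frac16]$ | $(\frac1{10},\frac18]$ | $(\frac1{12},\frac1{10}]$ | $(\frac1{14},\frac1{12}]$ |
|---|---|---|---|---|---|---|
| Exponential utilities | 1 | 1 | 1 | 1 | 1 | 1 |
| Power utilities | 1 | 2 | 3 | 4 | 5 | 6 |
| General smooth utilities | 1 | 2 | 4 | 7 | 12 | 19 |

*Table 1. Necessary and sufficient number of risky funds in a generic market with at least that many assets, when expected excess returns are of order $n^{-\alpha}$.*

The reason is that corrections to a portfolio must themselves be corrected. Let $X$ be the payoff of the mean–variance portfolio. The third derivative of utility creates a demand for the portfolio that best tracks $X^2$, with payoff $X'$. The fourth creates a demand for the one that tracks $X^3$. At that same order, the third derivative acts a second time and creates a demand for the portfolio that tracks $XX'$. Continuing in this way gives one fund for each integer partition. We prove that, in a generic market with enough assets, these funds can be merged only as far as polynomial identities among the investors' risk attitudes allow.

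We also solve the statistical problem when there are too few funds. The optimal regret is asymptotically the sum of the usual estimation regret and the separation regret of an adviser who knows the distribution. One rule attains this sum under both minimax and Bayes evaluation, without using the likelihood or the prior.

Finally, we show what drives the count. If at most $q$ claims are missing from a complete market, the largest count grows as the power $q+1$ of the order of approximation. Exchangeable returns make the growth at most linear. A ban on short sales can make all $K$ funds necessary for every $\alpha<1/4$.

### 1.2 Related Literature

**Exact separation.** Cass and Stiglitz (1970) characterize the preferences with two-fund separation, and Ross (1978) characterizes the separating distributions. Schachermayer, Sîrbu, and Taflin (2009) treat semimartingale markets. For complete markets, Lewbel and Perraudin (1995) and Dybvig and Liu (2018) characterize separation into any number of funds, which admits preferences beyond affine risk tolerance. Corollary 6.1 shows that these additional preferences lose the property once incomplete markets are allowed.

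**Small-risk expansions.** Expanding optimal portfolios in moments goes back to Samuelson (1970); see also Judd and Guu (2001). The closest results are those of Chabi-Yo, Leisen, and Renault (2014), who add a skewness fund, and Chabi-Yo, Ghysels, and Renault (2008), who continue to kurtosis and obtain further funds. The first terms of Lemma 3.1 are therefore known. Mostovyi and Zariphopoulou (2026) derive high-order expansions for utilities with completely monotone inverse marginals. Our contribution is the minimal number of funds at every order and for every population of investors, together with its statistical optimality.

**Methods.** The return model and the regret criterion are those of Kato (2026). From that study we also take the radial truncation and the use of the van Trees inequality (Gill and Levit, 1995). Our recursion is a tree expansion of the kind used by Butcher (1963). The grouping of singular values by polynomial degree parallels the flat limit of kernel matrices (Barthelmé and Usevich, 2021).

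Section 2 states the problem, and Section 3 analyzes it for a known distribution. Section 4 defines the rule, and Section 5 gives its optimality and the number of funds. Section 6 treats classical separation and special markets, and Section 7 concludes. Proofs are in the appendices.

**Notation.** Norms are Euclidean or the induced operator norms, and $\Pi_S$ is the orthogonal projection onto a subspace $S$. A partition $\lambda$ is a finite multiset of positive integers, and its weight $|\lambda|$ is their sum. There are $p(j)$ partitions of weight $j$, with $p(0)=1$. For a sequence $(c_j)$, put $c_\lambda=\prod_{j\in\lambda}c_j$, with multiplicity, and $c_\varnothing=1$. We write $x_n\sim y_n$ if $x_n/y_n\to1$. Constants in bounds do not depend on $n$, the mean, or the investor.

## 2 Setup

### 2.1 Return

There are $K$ risky assets with excess returns $R\in\mathbb R^K$, and cash with return zero. The baseline distribution $P_0$ has bounded support, mean zero, and covariance $I_K$. Any nonsingular covariance can be brought to this form by recombining the assets. For $\mu$ near zero, let
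$$
\frac{dP_\mu}{dP_0}(r)=\exp\bigl(\eta(\mu)^\top r-\psi(\eta(\mu))\bigr),\qquad \psi(\eta)=\log\mathbb E_0[e^{\eta^\top R}],
$$
where $\eta(\mu)$ is chosen so that $\mathbb E_\mu[R]=\mu$. The adviser observes $n$ independent draws from $P_\mu$. The feasible set $\mathcal W$ is compact and convex, with zero in its interior.

### 2.2 Investors

An investor is a utility function $u$ of the gain $w^\top R$. A *clientele* is a probability measure $G$ on a set $\mathcal U$ of investors, with $(u,x)\mapsto u(x)$ measurable.

**Assumption 2.1.** Every $u\in\mathcal U$ is increasing, concave, and infinitely differentiable on an open interval $J$ containing the attainable gains. For each $j\ge1$, the derivative $u^{(j)}$ is bounded uniformly on $\mathcal U\times J$. Moreover, $\inf_u u'(0)>0$ and $-u''(0)=u'(0)^2$.

The last equality fixes the unit of each utility; other units amount to reweighting $G$. Under it, absolute risk aversion at zero is $A_u=u'(0)$, and the constant $C_0$ of Kato (2026) is $K/2$.

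Define the standardized marginal utility and its Taylor coefficients by
$$
g_u(y)=\frac{u'(y/A_u)}{u'(0)},\qquad c_j(u)=\frac{g_u^{(j+1)}(0)}{(j+1)!}\quad(j\ge1).
$$
Thus $g_u$ has Taylor series $1-y+c_1y^2+c_2y^3+\cdots$. We call the $c_j$ the *risk indices*. For instance, $2c_1$ is the ratio of absolute prudence to absolute risk aversion.

### 2.3 Fund Choice and Expected Utility Regret

The regret of investor $u$ from a portfolio $w$ is
$$
r_{u,\mu}(w)=\max_{w'\in\mathcal W}\mathbb E_\mu[u(w'^\top R)]-\mathbb E_\mu[u(w^\top R)].
$$
For $1\le k\le K$, a *$k$-fund rule* $\delta$ maps the data, measurably and possibly at random, to a subspace $\widehat S$ of dimension at most $k$ and to portfolios $\widehat w_u\in\widehat S\cap\mathcal W$. Any basis of $\widehat S$ serves as the list of funds. The expected regret of the rule is
$$
\mathcal R_n(\delta,\mu)=\mathbb E_\mu\int r_{u,\mu}(\widehat w_u)\,dG(u).
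$$
An adviser who knows $\mu$ still incurs the *separation regret*
$$
D_k(\mu)=\inf_{\dim S\le k}\int\min_{w\in S\cap\mathcal W}r_{u,\mu}(w)\,dG(u).
$$

### 2.4 Uncertainty

Let $\Theta_n=\{\mu:\|\mu\|\le r_n\}$, where $r_n\to0$ and $\sqrt n\,r_n\to\infty$. Let $f$ be a $C^1$ density on the closed unit ball that is positive inside, vanishes on the boundary, and has $\int\|\nabla f\|^2/f<\infty$. The prior $H_n$ has density $r_n^{-K}f(\mu/r_n)$. With infima over all $k$-fund rules, define
$$
\mathcal V^{\mathrm{mm}}_{n,k}=\inf_\delta\sup_{\mu\in\Theta_n}\mathcal R_n(\delta,\mu),\qquad
\mathcal V^{H}_{n,k}=\inf_\delta\int\mathcal R_n(\delta,\mu)\,dH_n(\mu).
$$
Competing rules may use $P_0$ and $H_n$. The objects $K$, $P_0$, $\mathcal W$, and $G$ are fixed as $n\to\infty$.

## 3 Analyses of Optimal Portfolios and Separation Regret

### 3.1 Expansion by Partitions

Let $z_u(\mu)$ be $A_u$ times the optimal portfolio of investor $u$. Put $M_\mu=\mathbb E_\mu[RR^\top]$ and
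$$
T_j(y_1,\ldots,y_{j+1})=M_\mu^{-1}\,\mathbb E_\mu\Bigl[R\prod_{i=1}^{j+1}y_i^\top R\Bigr].
$$
This is the portfolio that best tracks the product of $j+1$ payoffs in mean square. Define one fund for each partition by
$$
h_\varnothing=M_\mu^{-1}\mu,\qquad
h_\lambda=\sum_{j\ge1}\ \sum_{\{j\}\cup\lambda_1\cup\cdots\cup\lambda_{j+1}=\lambda}T_j(h_{\lambda_1},\ldots,h_{\lambda_{j+1}}).\tag{1}
$$
The inner sum is over ordered tuples of possibly empty partitions, and unions count multiplicity. The first cases are
$$
h_{(1)}=T_1(h_\varnothing,h_\varnothing),\qquad h_{(2)}=T_2(h_\varnothing,h_\varnothing,h_\varnothing),\qquad h_{(1,1)}=2T_1(h_\varnothing,h_{(1)}).
$$
These funds depend on the return distribution alone, and $h_\lambda(\mu)=O(\|\mu\|^{|\lambda|+1})$.

**Lemma 3.1 (Optimal portfolios).** For every $L\ge1$, uniformly in $u$ as $\mu\to0$,
$$
z_u(\mu)=\sum_{|\lambda|<L}c_\lambda(u)\,h_\lambda(\mu)+O(\|\mu\|^{L+1}).
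$$

### 3.2 The Hilbert Function of a Clientele

Define
$$
\mathcal F_L=\operatorname{span}\{c_\lambda:|\lambda|<L\}\subset L^2(G),\qquad N(L)=\dim\mathcal F_L.
$$
This is the weighted Hilbert function of the risk indices. It counts the polynomials of weight below $L$, modulo those that vanish on the clientele. We have $N(0)=0$, $N(1)=1$, and $N(L)\le\sum_{j<L}p(j)$. Call $G$ *rich* if equality holds for every $L$.

**Example.**

- For exponential utilities, $g_u(y)=e^{-y}$, so $N(L)=1$.
- For power utilities, $g_u(y)=(1+y/\gamma)^{-\gamma}$, and $c_j$ is a polynomial of degree $j$ in $1/\gamma$. If the distribution of $\gamma$ has infinite support, then $N(L)=L$.
- Let $u'(x)$ be proportional to $\sum_{i=1}^m\pi_ie^{-(1+i/m)x}$, where $m$ has unbounded support and $\pi$ is uniform on the simplex. With $\omega_j=\sum_i\pi_i(1+i/m)^j$, the index $c_j$ is a nonzero constant times $\omega_{j+1}/\omega_1^{j+1}$. Given $m>L$, the vector $(\omega_1,\ldots,\omega_L)$ has a density, and hence so does $(c_1,\ldots,c_{L-1})$. This clientele is rich.

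### 3.3 Generic Markets

Let $h^0_\lambda(v)$ be given by (1) with $h_\varnothing=v$ and with $T_j$ computed under $P_0$. Then $t^{-|\lambda|-1}h_\lambda(tv)\to h^0_\lambda(v)$ as $t\downarrow0$.

Choose orthonormal functions $\phi_1=1,\phi_2,\ldots$ in $L^2(G)$ whose first $N(L)$ members span $\mathcal F_L$ for each $L$. Set $d_i=L$ when $N(L)<i\le N(L+1)$, and define
$$
b_i(v)=\sum_{|\lambda|=d_i}\langle\phi_i,c_\lambda\rangle_{L^2(G)}\,h^0_\lambda(v).
$$
Put $\ell=\min\{K,\sup_LN(L)\}$. We call $P_0$ *generic* if $b_1(v),\ldots,b_\ell(v)$ are linearly independent for some $v$. They are then independent for almost every $v$, because they are polynomial in $v$. The next result justifies the name.

**Proposition 3.2 (Genericity).** For every clientele and every $K$, there is a polynomial in finitely many moments of $P_0$ whose nonvanishing makes $P_0$ generic. It is nonzero at some baseline with independent coordinates. Every baseline is a limit in total variation of generic baselines, and these can be taken to have independent coordinates if the limit has.

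### 3.4 Separation Regret

For $N(L)\le k<N(L+1)$, define
$$
\Gamma_k(v)=\frac12\min\Bigl\{\sum_{i:\,d_i=L}\operatorname{dist}(b_i(v),S)^2:\ \dim S\le k,\ \ b_1(v),\ldots,b_{N(L)}(v)\in S\Bigr\}.
$$

**Theorem 3.3 (Order and constant of the separation regret).**

1. If $k\ge N(L)$, then $D_k(\mu)=O(\|\mu\|^{2L+2})$ for every baseline.
2. If $b_1(v),\ldots,b_{N(L)}(v)$ span more than $k$ dimensions, then $\liminf_{t\downarrow0}t^{-2L}D_k(tv)>0$.
3. If $P_0$ is generic and $N(L)\le k<\min\{K,N(L+1)\}$, then for almost every $v$,
$$
\lim_{t\downarrow0}t^{-2L-2}D_k(tv)=\Gamma_k(v)>0.
$$

For a rich clientele in a large generic market, four, five, and six funds therefore all leave regret of order $t^8$. The seventh fund lowers the order to $t^{10}$.

## 4 The Principal Fund Rule

The rule $\delta_k^\star$ fits a portfolio for each investor and keeps the leading principal components of these portfolios.

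**Algorithm 1 (Principal fund rule).**

1. For each $u$, let $\widetilde w_u$ maximize the sample average of $u(w^\top R)$ over $\mathcal W$.
2. Let $\widehat S$ be spanned by $k$ leading eigenvectors of $\int A_u^2\,\widetilde w_u\widetilde w_u^\top\,dG(u)$.
3. Give investor $u$ the portfolio $\Pi_{\widehat S}\widetilde w_u$ if it is feasible, and cash otherwise.

Ties are broken measurably. In the coordinates of Section 2.1, the rule uses only the data, the feasible set, and the clientele.

## 5 Minimax and Bayes Optimality

### 5.1 Lower Bound

Restricting portfolios can reduce estimation error, so a well-chosen subspace might offset part of its own approximation error. The following bound excludes this at leading order.

**Proposition 5.1 (Lower bound for every $k$-fund rule).** We have
$$
\mathcal V^{\mathrm{mm}}_{n,k}\ge(1-o(1))\Bigl(\frac K{2n}+\sup_{\Theta_n}D_k\Bigr),\qquad
\mathcal V^{H}_{n,k}\ge(1-o(1))\Bigl(\frac K{2n}+\int D_k\,dH_n\Bigr).
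$$

The first term comes from estimating the average portfolio of the clientele. The second comes from the deviations of individual portfolios from that average.

### 5.2 Upper Bound

**Proposition 5.2 (Regret of the principal fund rule).** Uniformly over $\mu\in\Theta_n$,
$$
\mathcal R_n(\delta_k^\star,\mu)\le(1+o(1))\Bigl(\frac K{2n}+D_k(\mu)\Bigr).
$$

Neither proposition requires genericity or a gap between eigenvalues.

### 5.3 Optimality and the Number of Funds

The two bounds match, which gives the following theorem.

**Theorem 5.3 (Minimax and Bayes optimality).** For every baseline, clientele, and $k$,
$$
\sup_{\Theta_n}\mathcal R_n(\delta_k^\star,\cdot)\sim\mathcal V^{\mathrm{mm}}_{n,k}\sim\frac K{2n}+\sup_{\Theta_n}D_k,
$$
$$
\int\mathcal R_n(\delta_k^\star,\cdot)\,dH_n\sim\mathcal V^{H}_{n,k}\sim\frac K{2n}+\int D_k\,dH_n.
$$

Since $D_K=0$, unrestricted advice has constant $K/2$. For $r_n=n^{-\alpha}$, let $k^\star(\alpha)$ be the smallest $k$ such that $n\mathcal V^{\mathrm{mm}}_{n,k}\to K/2$.

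**Theorem 5.4 (Exact number of funds).** Let $0<\alpha<1/2$. For every generic baseline,
$$
k^\star(\alpha)=\min\Bigl\{K,\ N\Bigl(\Bigl\lfloor\frac1{2\alpha}\Bigr\rfloor\Bigr)\Bigr\}.
$$
This is also the smallest $k$ such that $n\mathcal V^H_{n,k}\to K/2$. For every other baseline, it is an upper bound on $k^\star(\alpha)$.

If $P_0$ is generic, $\alpha=1/(2L+2)$, and $N(L)\le k<\min\{K,N(L+1)\}$, then
$$
n\mathcal V^H_{n,k}\longrightarrow\frac K2+\int\Gamma_k(v)f(v)\,dv.\tag{2}
$$

### 5.4 Discussion

Theorem 5.4 and the example in Section 3.2 give Table 1. For a rich clientele, the formula $\log p(j)\sim\pi\sqrt{2j/3}$ of Hardy and Ramanujan (1918) yields
$$
\log N\bigl(\lfloor1/(2\alpha)\rfloor\bigr)\sim\frac{\pi}{\sqrt{3\alpha}}\qquad(\alpha\downarrow0).
$$
Power-utility investors need only about $1/(2\alpha)$ funds.

With one fund, $\alpha=1/4$, and nonconstant $c_1$, the excess in (2) is determined by
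$$
\Gamma_1(v)=\tfrac12\operatorname{Var}_G(c_1)\,\bigl\|\Pi_{v^\perp}\mathbb E_0[R(v^\top R)^2]\bigr\|^2.
$$
The excess that Kato (2026) finds for the sample mean–variance portfolio, averaged over the clientele, is $\frac12\mathbb E_G[c_1^2]\,\|\mathbb E_0[R(v^\top R)^2]\|^2$. The optimal single fund removes the part due to average prudence and the part that a change in the amount invested can absorb.

## 6 Relationship to the Existing Separation Theorems and Their Extensions

### 6.1 Exact Separation

Consider a family of smooth utilities, each with $u'>0>u''$ on an open interval containing zero. Say that the family has *$k$-fund separation* if, in every market with bounded returns and a nonsingular second-moment matrix, its interior optimal portfolios lie in a common subspace of dimension at most $k$.

**Corollary 6.1 (A $k$-fund Cass–Stiglitz theorem).**

1. A family of real-analytic utilities has $k$-fund separation if and only if it contains at most $k$ distinct sequences of risk indices.
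2. Let $U$ be smooth with $U'>0>U''$ on an open interval. The family $U(x_0+\cdot)$, indexed by initial wealth, has $k$-fund separation for some finite $k$ if and only if $-U'/U''$ is affine. In that case $k=1$ suffices.

For analytic utilities, the only way to serve a family with $k$ funds in all markets is thus to split it into $k$ groups that each need one fund.

### 6.2 Nearly Complete Markets and Symmetry

A market with $K+1$ states is complete, and each further state adds one claim that cannot be replicated. In this subsection, put $L=\lfloor1/(2\alpha)\rfloor$.

**Proposition 6.2 (Degree of incompleteness).** If $P_0$ has at most $K+1+q$ support points, then for every clientele,
$$
k^\star(\alpha)\le\binom{L+q+1}{q+1}-1.
$$
Conversely, for each $q$ there is $\varepsilon_q>0$ such that, for a rich clientele and all large $L$, some such market has $k^\star(\alpha)\ge\varepsilon_qL^{q+1}$.

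Complete markets therefore need at most $L$ funds, and superpolynomial growth requires unbounded incompleteness. Symmetry, the second route to a common composition in Kato (2026), also lowers the count, even if the means are not symmetric.

**Proposition 6.3 (Exchangeable baseline).** If $P_0$ is invariant under all permutations of the assets, then $k^\star(\alpha)\le L+1$ for every clientele.

### 6.3 The Cost of a Ban on Short Sales

The assumption that cash is interior cannot be dropped. In the next result, the identity covariance is a restriction, because recombining assets would change the constraint.

**Proposition 6.4.** Let $\mathcal W=[0,\bar w]^K$ with $K\ge2$. Suppose that $\mathbb E_0[R_aR_1^2]\ne0$ for every $a\ge2$ and that the distribution of $c_1$ has infinite support. Then $n\mathcal V^{\mathrm{mm}}_{n,K-1}\to\infty$ for every $\alpha<1/4$.

## 7 Conclusion

The common composition that suffices below the rate $n^{-1/4}$ is the first step of a sequence. New funds become necessary at the rates $n^{-1/4},n^{-1/6},n^{-1/8},\ldots$, in numbers given by the increments of the clientele's Hilbert function. For a rich clientele, these increments are the partition numbers. The principal fund rule is minimax and Bayes optimal whether or not enough funds are allowed. The results concern smooth utilities, a fixed number of assets, and shrinking expected excess returns; they do not give finite-sample thresholds.

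## Appendix A: Localization and Expansion

We work with scaled portfolios $z=A_uw$. Let $Q$ be a distribution on the support of $P_0$, with mean $\nu$ and second-moment matrix $M$. Call $Q$ *$s$-small* if $\|\nu\|\le s$ and $\|M-I_K\|\le s$. There is $C_1\ge1$ such that $P_\mu$ is $C_1\|\mu\|$-small for $\mu$ near zero.

Put $F_u(z)=\mathbb E_Q[u(z^\top R/A_u)]$, so that $\nabla F_u(z)=\mathbb E_Q[R\,g_u(z^\top R)]$. Let $Q$ be $s$-small, with $s>0$ small enough. The ball $B_s=\{\|z\|\le2s\}$ is then feasible for every investor, and on it
$$
-\nabla^2F_u=I_K+O(s)\succeq\tfrac34I_K.\tag{3}
$$
Since $\nabla F_u(0)=\nu$, the derivative along any ray from zero is negative at radii in $(\frac43\|\nu\|,2s]$. By concavity it stays negative at larger radii. This has three consequences.

- The maximizer $z_u$ is unique, satisfies $\|z_u\|\le\frac43\|\nu\|$, and solves $\nabla F_u(z_u)=0$.
- Shrinking a portfolio radially into $B_s$ does not lower $F_u$ and keeps it in any subspace that contains it.
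- For $y\in B_s$,
$$
F_u(z_u)-F_u(y)=\tfrac12(1+O(s))\|y-z_u\|^2.\tag{4}
$$

For a profile $z=(z_u)$, write $\|z\|_G^2=\int\|z_u\|^2dG$ and $\rho(z)=\min_{\dim S\le k}\|z-\Pi_Sz\|_G$. Using projection for the upper bound and radial shrinking for the lower bound, we obtain
$$
D_k(\mu)=\tfrac12\bigl(1+O(\|\mu\|)\bigr)\rho(z(\mu))^2.\tag{5}
$$

**Proof of Lemma 3.1.** We prove the expansion for any $s$-small $Q$, with the funds computed under $Q$. Expanding $g_u$ in the first-order condition gives, for every $L\ge0$,
$$
z_u=h_\varnothing+\sum_{j=1}^Lc_jT_j(z_u,\ldots,z_u)+O(\|\nu\|^{L+2}).\tag{6}
$$
Write $z^{(L)}=\sum_{|\lambda|<L}c_\lambda h_\lambda$. The case $L=0$ of (6) gives $z_u=z^{(1)}+O(\|\nu\|^2)$.

Suppose that $z_u=z^{(L)}+O(\|\nu\|^{L+1})$. Each $T_j$ has at least two arguments, all of size $O(\|\nu\|)$. Replacing $z_u$ by $z^{(L)}$ on the right of (6) therefore changes it by $O(\|\nu\|^{L+2})$. Now expand by multilinearity. By (1), the terms of weight at most $L$ sum to $z^{(L+1)}$, and the remaining terms are $O(\|\nu\|^{L+2})$. ∎

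## Appendix B: Proofs for the Separation Regret

**Proof of Proposition 3.2.** Let $\Delta$ be the determinant of the first $\ell$ coordinates of $b_1(\mathbf 1),\ldots,b_\ell(\mathbf 1)$, where $\mathbf 1$ is the vector of ones. It is a polynomial in the moments of $P_0$ of order at most $d_\ell+2$, and $\Delta\neq0$ implies genericity.

Suppose that the coordinates of $R$ are independent. Let $\kappa_{j,a}$ be the cumulant of order $j+2$ of $R_a$, and give this variable weight $j$. A mixed moment of order $j+2$ is a sum over set partitions of products of joint cumulants. Means are zero and variances are one, so a nonzero term with $m$ blocks has weight $j+2-2m$. Only the one-block term has weight $j$, and it vanishes unless all asset indices agree. Hence, under $P_0$,
$$
T_j(y_1,\ldots,y_{j+1})_a=\kappa_{j,a}\,y_{1,a}\cdots y_{j+1,a}+\text{terms with coefficients of lower weight}.
$$
Induction in (1) gives
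$$
h^0_\lambda(\mathbf 1)_a=n_\lambda\prod_{j\in\lambda}\kappa_{j,a}+\text{terms of lower weight}.
$$
Here $n_\lambda$ is the positive integer defined by (1) with $h_\varnothing=1$ and with each $T_j$ replaced by multiplication. The part of $\Delta$ of weight $\sum_{i\le\ell}d_i$ is therefore
$$
\det\bigl[\chi_i(\kappa_{\cdot,a})\bigr]_{i,a\le\ell},\qquad
\chi_i(x)=\sum_{|\lambda|=d_i}\langle\phi_i,c_\lambda\rangle\,n_\lambda x_\lambda.\tag{7}
$$

The polynomials $\chi_i$ are linearly independent. By homogeneity, it suffices to consider a relation $\sum_{d_i=d}\theta_i\chi_i=0$. This relation makes $\phi=\sum_{d_i=d}\theta_i\phi_i$ orthogonal to every $c_\lambda$ of weight $d$. By construction, $\phi$ is also orthogonal to $\mathcal F_d$ and belongs to $\mathcal F_{d+1}$. Thus $\phi=0$, and every $\theta_i$ is zero.

Any $\ell$ linearly independent functions have a nonsingular evaluation matrix at some $\ell$ points. Hence (7) is a nonzero polynomial in the marginal cumulants, and so is $\Delta$.

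It remains to realize cumulants at which $\Delta\ne0$. Perturb the uniform density on $[-\sqrt3,\sqrt3]$ by small multiples of its orthogonal polynomials of degrees $3,\ldots,d_\ell+2$. The mean and variance are unchanged, while the moments of these orders, and hence the cumulants, fill an open set. Some product baseline $P_1$ therefore has $\Delta\ne0$.

For any $P_0$, the value of $\Delta$ at $(1-\epsilon)P_0+\epsilon P_1$ is a polynomial in $\epsilon$ that is nonzero at one. It is thus nonzero for all small $\epsilon>0$. For a product baseline, mix each marginal separately and argue in the same way. ∎

**Proof of Theorem 3.3.** Write the $c_\lambda$ with $|\lambda|<L$ in the basis $\phi_1,\ldots,\phi_{N(L)}$. For $G$-almost every $u$, the sum in Lemma 3.1 then lies in one subspace of dimension at most $N(L)$. Part 1 follows from (5).

For the other parts, put $z_t=z(tv)$ and $b_{i,t}=\int\phi_i(u)z_u(tv)\,dG$. Since $\phi_i$ is orthogonal to $\mathcal F_{d_i}$, Lemma 3.1 gives
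$$
b_{i,t}=t^{d_i+1}\bigl(b_i(v)+o(1)\bigr).\tag{8}
$$
The component of $z_t$ orthogonal to $\mathcal F_{L+1}$ is $O(t^{L+2})$. Hence, uniformly over subspaces $S$,
$$
\|z_t-\Pi_Sz_t\|_G^2=\sum_{i\le N(L+1)}\operatorname{dist}(b_{i,t},S)^2+O(t^{2L+4}).\tag{9}
$$

Suppose that $\rho(z_t)=o(t^L)$ along a sequence $t\downarrow0$. Along a subsequence, minimizing $k$-dimensional subspaces $S_t$ converge to some $S_0$. For $i\le N(L)$, we have $d_i+1\le L$, so (8) and (9) force $b_i(v)\in S_0$. This is impossible under the hypothesis of part 2, which proves that part.

For part 3, take $v$ such that $b_1(v),\ldots,b_{k+1}(v)$ are independent. They cannot all lie in a $k$-dimensional subspace, so $\Gamma_k(v)>0$. Part 1 gives $\rho(z_t)=o(t^L)$, so every limit $S_0$ of minimizing subspaces contains $b_1(v),\ldots,b_{N(L)}(v)$. Keeping the terms with $d_i=L$ in (9) yields
$$
\liminf_{t\downarrow0}t^{-2L-2}\rho(z_t)^2\ge2\Gamma_k(v).
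$$
Conversely, write a subspace attaining $\Gamma_k(v)$ as $\operatorname{span}\{b_i(v):i\le N(L)\}\oplus E$. By (8) and independence, the subspaces $\operatorname{span}\{b_{i,t}:i\le N(L)\}+E$ converge to it. They make the terms with $d_i<L$ in (9) vanish, which gives the matching upper bound. ∎

## Appendix C: Proofs of Minimax and Bayes Optimality

### C.1 Separating the Two Sources of Regret

For a profile $z$, write $\bar z=\int z_u\,dG$ and $z^\circ=z-\bar z$. Call $z$ *$\epsilon$-aligned* if $\|z^\circ\|_G\le\epsilon\|\bar z\|$.

**Lemma C.1.** Let $z$ and $z'$ be $\epsilon$-aligned with $\epsilon\le1$, and let the profile $y$ take values in a subspace of dimension at most $k$. Then
$$
\|\bar y-\bar z\|^2+\rho(z)^2\le(1+6\epsilon)\|y-z\|_G^2,\tag{10}
$$
$$
\rho(z')\le(1+2\epsilon)\rho(z)+\|(z'-z)^\circ\|_G+2\epsilon\|\bar z'-\bar z\|.\tag{11}
$$

*Proof.* We first show that
$$
\rho(z)\le\|y^\circ-z^\circ\|_G+2\epsilon\|\bar y-\bar z\|.\tag{12}
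$$
Let $\Pi$ project onto the subspace containing the values of $y$. This subspace also contains $\bar y$ and the values of $y^\circ$. If $\|\Pi\bar z\|\le\|\bar z\|/2$, then $\|\bar y-\bar z\|\ge\|\bar z\|/2$, and (12) follows from $\rho(z)\le\|z^\circ\|_G\le\epsilon\|\bar z\|$.

Otherwise, define
$$
\Lambda x=\Pi x+\frac{\langle\Pi x,\Pi\bar z\rangle}{\|\Pi\bar z\|^2}(\bar z-\Pi\bar z).
$$
This linear map has rank at most $k$ and fixes $\bar z$. Therefore,
$$
\rho(z)\le\|z^\circ-\Lambda z^\circ\|_G\le\|z^\circ-\Pi z^\circ\|_G+2\epsilon\|\bar z-\Pi\bar z\|,
$$
which implies (12).

Squaring (12) and using $\|y-z\|_G^2=\|\bar y-\bar z\|^2+\|y^\circ-z^\circ\|_G^2$ gives (10). For (11), apply (12) to $z'$ with $y$ a best rank-$k$ approximation of $z$, and use the triangle inequality. ∎

Put $s_n=C_1r_n+n^{-1/4}$. By the case $L=1$ of Lemma 3.1, the optimal profile under any $s_n$-small distribution is $\epsilon_n$-aligned, where $\epsilon_n=Cs_n\to0$.

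### C.2 Proof of Proposition 5.1

Given a $k$-fund rule, let $y_u$ be $A_u\widehat w_u$ shrunk radially into $B_{s_n}$. This operation does not depend on $\mu$. By (4) and (10), for every $\mu\in\Theta_n$,
$$
\mathcal R_n(\delta,\mu)\ge\frac{1-Cs_n}2\Bigl(\mathbb E_\mu\|\bar y-\bar z(\mu)\|^2+\rho(z(\mu))^2\Bigr).\tag{13}
$$

The score of one observation is $\Sigma_\mu^{-1}(R-\mu)$, where $\Sigma_\mu=I_K+O(\|\mu\|)$ is the covariance. The derivative of $\mathbb E_\mu[R\,g_u(z^\top R)]$ in $\mu$ is therefore $I_K+O(\|z\|)$. By (3) and the implicit function theorem,
$$
\partial_\mu z_u(\mu)=I_K+O(s_n)\tag{14}
$$
uniformly in $u$ and $\mu\in\Theta_n$.

Consider a prior obtained by moving $f$ to a ball of radius $\tau_n$ inside $\Theta_n$, with $n\tau_n^2\to\infty$. Let $Z$ be the gradient in $\mu$ of the log joint density of the mean and the data. Integration by parts and (14) give
$$
\mathbb E\bigl[(\bar y-\bar z(\mu))^\top Z\bigr]=\mathbb E[\operatorname{div}\bar z(\mu)]=K+o(1).
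$$
Moreover, $\mathbb E\|Z\|^2=n(K+o(1))+O(\tau_n^{-2})$. The Cauchy–Schwarz inequality now yields, uniformly over rules,
$$
\mathbb E\|\bar y-\bar z(\mu)\|^2\ge(K-o(1))/n.\tag{15}
$$
Taking $\tau_n=r_n$ and combining (5), (13), and (15) proves the Bayes bound.

For the minimax bound, let $\mu_n$ maximize $\rho(z(\mu))$ on $\Theta_n$. Choose a closed ball inside $\Theta_n$ that contains $\mu_n$ and has radius $\tau_n=\min\{r_n,(ns_n)^{-1/2}\}$. Then $n\tau_n^2\to\infty$ and $s_n\tau_n=o(n^{-1/2})$. For every $\mu$ in this ball, (11) and (14) give
$$
\rho(z(\mu_n))\le(1+2\epsilon_n)\rho(z(\mu))+Cs_n\tau_n.
$$
Hence $K/n+\rho(z(\mu))^2\ge(1-o(1))\bigl(K/n+\rho(z(\mu_n))^2\bigr)$ throughout the ball. Integrating (13) under the corresponding prior and using (5) and (15) completes the proof. ∎

### C.3 Proof of Proposition 5.2

Let $\mathcal E$ be the event that the sample mean and the sample second-moment matrix are within $n^{-1/4}$ of their expectations. Hoeffding's inequality gives $\Pr_\mu(\mathcal E^c)\le Ce^{-\sqrt n/C}$. Since regret is bounded, $\mathcal E^c$ contributes $o(1/n)$. On $\mathcal E$, the empirical distribution is $s_n$-small.

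Write $z=z(\mu)$ and $\widehat z_u=A_u\widetilde w_u$, and let $e$ be the sample mean minus $\mu$. The empirical gradient at $z_u$ is $e+e_u$, where $e_u$ is the centered sample mean of $R\,(g_u(z_u^\top R)-1)$. This summand is $O(s_n)$, so $\mathbb E_\mu\|e_u\|^2\le Cs_n^2/n$. On $\mathcal E$, (3) gives $\widehat z_u-z_u=(I_K+O(s_n))(e+e_u)$. Thus
$$
\widehat z=z+e+\zeta,\qquad \mathbb E_\mu\bigl[\|\zeta\|_G^2\mathbf 1_{\mathcal E}\bigr]=o(1/n),\qquad\mathbb E_\mu\|e\|^2=\frac{K+o(1)}n.\tag{16}
$$

The profile $y=\Pi_{\widehat S}\widehat z$ is a best rank-$k$ approximation of $\widehat z$. On $\mathcal E$ it takes values in $B_{s_n}$, so it is feasible. Applying (10) to $\widehat z$ gives $\|\bar y-\bar{\widehat z}\|^2\le6\epsilon_n\rho(\widehat z)^2$. Because $e$ is the same for all investors,
$$
\|y-\widehat z+e\|_G^2=\rho(\widehat z)^2+\|e\|^2+2\langle\bar y-\bar{\widehat z},e\rangle\le\bigl(1+\sqrt{6\epsilon_n}\bigr)\bigl(\rho(\widehat z)^2+\|e\|^2\bigr).
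$$
By (11), we also have $\rho(\widehat z)\le(1+2\epsilon_n)\rho(z)+3\|\zeta\|_G+2\epsilon_n\|e\|$. Since $y-z=(y-\widehat z+e)+\zeta$, these bounds and (16) imply
$$
\mathbb E_\mu\bigl[\|y-z\|_G^2\mathbf 1_{\mathcal E}\bigr]\le(1+o(1))\bigl(K/n+\rho(z)^2\bigr)
$$
uniformly on $\Theta_n$. The result follows from (4) and (5). ∎

### C.4 Proof of Theorem 5.4

Put $m=\lfloor1/(2\alpha)\rfloor$. If $k=K$, then $D_k=0$. If $k\ge N(m)$, then part 1 of Theorem 3.3 gives $n\sup_{\Theta_n}D_k=O(n^{1-2\alpha(m+1)})=o(1)$. In both cases, Theorem 5.3 gives the constant $K/2$ under both criteria.

Now let $P_0$ be generic and $k<\min\{K,N(m)\}$. Choose $L$ with $N(L)\le k<N(L+1)$. Then $L+1\le m$, so $nr_n^{2L+2}\ge1$. By parts 1 and 3 of Theorem 3.3 and dominated convergence,
$$
r_n^{-2L-2}\int D_k\,dH_n\longrightarrow\int\Gamma_k(v)f(v)\,dv>0.
$$
By Theorem 5.3, both normalized values have limit inferior strictly above $K/2$. When $\alpha=1/(2L+2)$, we have $nr_n^{2L+2}=1$, which gives (2). ∎

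## Appendix D: Proofs for Section 6

**Proof of Corollary 6.1.** Suppose that $k+1$ members have distinct sequences of risk indices. Normalize them, let $G$ be uniform on them, and take $K=k+1$, a generic baseline, and a small ball $\mathcal W$. Polynomial interpolation gives $N(L)=k+1$ for large $L$. Part 3 of Theorem 3.3 then gives a market with $D_k>0$, in which the $k+1$ interior optimal portfolios are linearly independent. This proves necessity in part 1, and it uses only smoothness.

Conversely, analytic utilities with the same indices have functions $g_u$ that agree on their common domain and combine into one strictly decreasing function $g$. The equation $\mathbb E[R\,g(z^\top R)]=0$ has at most one solution, so their interior optimal portfolios are proportional.

For part 2, differentiation gives $2c_1=1+(-U'/U'')'(x_0)$. If this continuous function of $x_0$ is not constant, it takes infinitely many values, and no finite $k$ works. If the risk tolerance is affine with slope $\tau$, then $g_u(y)=(1+\tau y)^{-1/\tau}$ for every $x_0$, read as $e^{-y}$ when $\tau=0$. One fund then suffices. ∎

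**Proof of Proposition 6.2.** *Upper bound.* By the first-order condition, $Y_u=g_u(z_u^\top R)$ is orthogonal to all returns in $L^2(P_\mu)$. It therefore lies in a space of dimension at most $q+1$ that does not depend on $u$. Since $Y_u=1+O(\|\mu\|)$, the payoff $z_u^\top R=g_u^{-1}(Y_u)$ is within $O(\|\mu\|^{L+1})$ of a polynomial of degree $L$ in $Y_u$. All these polynomials lie in one space of dimension at most $\binom{L+q+1}{q+1}$ that contains the constants.

The map $X\mapsto\mathbb E_0[RX]$ sends $z^\top R$ to $z$ and constants to zero. For the stated $k$, we thus have $D_k(\mu)=O(\|\mu\|^{2L+2})=o(1/n)$ on $\Theta_n$, and Theorem 5.3 applies.

*Lower bound.* Let $L>q$. Take independent variables $R_1,\zeta_1,\ldots,\zeta_q$, each uniform on $L+1$ points, with mean zero and variance one. Let $\pi_j$ be the orthonormal polynomial of degree $j$ for $R_1$. Put
$$
\xi_0=1,\qquad\xi_i=\bigl(\pi_{i+1}(R_1)+\zeta_i\bigr)/\sqrt2\quad(1\le i\le q).
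$$
Complete $R_1$ to an orthonormal basis $R$ of the orthogonal complement of $\xi_0,\ldots,\xi_q$, and let $\mathcal W$ be a small ball. This market has $K+1+q$ states. Given $R_1$, the vector $(\xi_1,\ldots,\xi_q)$ ranges over a product grid with $L+1$ points on each side. Hence the monomials of degree at most $L$ in $(R_1,\xi_1,\ldots,\xi_q)$ are linearly independent.

Treat the $c_j$ as indeterminates, and let $X=\sum_\lambda c_\lambda\,h^0_\lambda(e_1)^\top R$, where $e_1$ is the first unit vector. By (1), $X-R_1$ is the projection of $\sum_jc_jX^{j+1}$ onto the span of the returns. Therefore,
$$
X-\sum_jc_jX^{j+1}=W,\qquad W=R_1+\sum_{i=0}^qy_i\xi_i,\qquad y_i=-\sum_jc_j\,\mathbb E_0[\xi_iX^{j+1}].
$$
Each $y_i$ has no constant term. For $i\ge1$, its linear part is a nonzero multiple of $c_i$ plus multiples of $c_j$ with $j>i$. Inverting the series gives $X=W+\sum_j\iota_jW^{j+1}$, where $\iota_j$ is homogeneous of weight $j$ and equals $c_j$ plus products of at least two indeterminates.

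Discard all terms of weight at least $L$. Then $X$ is a polynomial of degree at most $L$ in $(R_1,\xi_1,\ldots,\xi_q)$. Consider the pairs $(j,\beta)$, with $\beta$ a multi-index of length $q$, such that
$$
j>q,\qquad|\beta|\le j+1,\qquad j+\textstyle\sum_ii\beta_i<L.\tag{17}
$$
The coefficient of $R_1^{j+1-|\beta|}\xi^\beta$ in $X$ is a positive multiple of the truncation of
$$
\Bigl(\iota_j+\sum_{m>j}\tbinom{m+1}{j+1}\iota_m\,y_0^{m-j}\Bigr)y_1^{\beta_1}\cdots y_q^{\beta_q}.
$$
Order monomials by their number of factors and then by weight. The unique first monomial of this coefficient is $c_jc_1^{\beta_1}\cdots c_q^{\beta_q}$. By (17), it survives the truncation and determines $(j,\beta)$. These coefficients are therefore linearly independent.

Since row rank equals column rank, the vectors $h^0_\lambda(e_1)$ with $|\lambda|<L$ span at least as many dimensions as there are pairs in (17). For large $L$, these pairs include all those with $L/2\le j<3L/4$ and $\beta_i\le L/(4q^2)$ for each $i$. Their number is at least $\varepsilon_qL^{q+1}$.

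For a rich clientele, the matrix $(\langle\phi_i,c_\lambda\rangle)$ is square and invertible in each weight. The vectors $b_i(e_1)$ with $i\le N(L)$ therefore have the same span. Part 2 of Theorem 3.3, the inequality $nr_n^{2L}\ge1$, and Theorem 5.3 complete the proof. ∎

**Proof of Proposition 6.3.** Near zero, the map $\mu\mapsto z_u(\mu)$ commutes with permutations. By the implicit function theorem, its derivatives of every order are bounded uniformly in $u$. Its Taylor polynomial of degree $L$ also commutes with permutations, so the first coordinate of this polynomial is symmetric in $\mu_2,\ldots,\mu_K$.

Express that coordinate through $\mu_1$ and the power sums of $\mu$. It takes the form $\sum_{j=0}^L\theta_{u,j}(\mu)\mu_1^j$ with symmetric polynomials $\theta_{u,j}$. By symmetry, coordinate $a$ is $\sum_j\theta_{u,j}(\mu)\mu_a^j$. Hence $z_u(\mu)$ is within $O(\|\mu\|^{L+1})$ of the span of the $L+1$ vectors $(\mu_a^j)_{a\le K}$, $0\le j\le L$. Apply (5) and Theorem 5.3. ∎

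**Proof of Proposition 6.4.** Put $\sigma=\mathbb E_0[RR_1^2]$. Choose $\theta_2<\cdots<\theta_K$ so that each of the $K$ open intervals they determine contains at least two support points of $c_1$. Define
$$
y_1=(c_1-1)\sigma_1,\qquad y_a=\max\{\sigma_a(c_1-\theta_a),0\}\quad(a\ge2).
$$
The functions $1,y_2,\ldots,y_K$ are linearly independent in $L^2(G)$. Indeed, a vanishing combination is affine in $c_1$ on each interval and hence is identically zero, while the kinks are at distinct points.

Let $\mu=te_1+t^2\beta$, where $\beta_1=0$ and $\beta_a=(1-\theta_a)\sigma_a$. Since $M_\mu=I_K+t\,\mathbb E_0[RR^\top R_1]+O(t^2)$,
$$
\nabla F_u(te_1+t^2y)=t^2\bigl(\beta+(c_1-1)\sigma-y\bigr)+O(t^3).
$$
The leading term is zero in every coordinate in which $te_1+t^2y$ is positive, and it is nonpositive in the others. The optimality conditions on the orthant thus hold up to $O(t^3)$. Radial shrinking and (3) remain valid, so $z_u(\mu)=te_1+t^2y+O(t^3)$.

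By the linear independence above, $\|x^\top z(\mu)\|_{L^2(G)}\ge t^2/C$ for every unit vector $x$ and all small $t$. Strong concavity at the constrained optimum still gives the lower bound in (4), so $D_{K-1}(\mu)\ge t^4/C$. Every $(K-1)$-fund rule has expected regret at least $D_{K-1}(\mu)$. Taking $t=r_n/2$ gives $n\mathcal V^{\mathrm{mm}}_{n,K-1}\ge n^{1-4\alpha}/C\to\infty$. ∎
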